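\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Poisson Flow on the Sphere Samples Random Point Clouds\\ in Three Evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a Poisson flow can generate with a constant number of function evaluations on data for which diffusion models need polynomially many. The data are clouds of $e^{\Theta(N)}$ uniform, pairwise independent points on the $N$-sphere, with unknown weights $e^{-\Theta(N)}$. Their Poisson field on the sphere is learned by least-squares denoising, with no noise-level input. Given any denoiser with excess loss at most $N^{-9}$, \emph{three} evaluations recover the endpoint of the exact field line from a random seed, up to $2N^{-3}$ and with probability tending to one. For independent points and excess loss $N^{-15}$, $O(\log^2N)$ evaluations make the failure probability polynomially small. In contrast, on independent, equally weighted clouds of unknown size, any sampler that relies on polynomially accurate denoisers for Gaussian or other log-concave additive noise needs $\Omega(\sqrt{N/\log N})$ evaluations. The speedup has a geometric cause: in high dimension, the basins of the flow become weighted Voronoi cells. A data-independent random hash into the $3n$-sphere extends the three-evaluation guarantee to every distribution on $\{0,1\}^n$. The results are asymptotic and count evaluations only. They do not bound the cost of learning the denoiser.
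\end{abstract}

\section{Introduction}

The cost of an iterative generative model is measured by its number of function evaluations (NFE). For diffusion models with polynomially accurate scores, the worst-case NFE in dimension $N$ is now known to be $\widetilde\Theta(\sqrt N)$ \cite{XP,CCCLWZ,SA}. The hard instance is a cloud of exponentially many random points whose size is unknown. Only a narrow window of noise levels reveals anything about such a cloud, and the sampler has to search for that window.

Xu, Liu, Tegmark and Jaakkola \cite{PFGM} replaced diffusion by electrostatics. Their Poisson flow generative model (PFGM) treats the data as charges and generates along field lines. In their experiments it tolerated large Euler steps and inaccurate networks better than diffusion ODEs. They hypothesized that diffusion is fragile because its noise level is tied so tightly to the norm of the sample. This raises a basic question: \emph{can a Poisson field be sampled faster than is possible with any diffusion sampler?}

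We show that it can, once the Poisson equation is posed on the sphere, where the norm carries no information. By Gauss's law, the pull of a charge is then roughly inversely proportional to the volume of the cap that reaches it. This law has no preferred scale. Whatever the exponential size of the cloud, the normalized field at a random seed is correlated with the charge at which its field line ends, so there is no window to find.

Our results concern random clouds, meaning uniform, pairwise independent points with weights $e^{-\Theta(N)}$.
\begin{itemize}
\item With high probability, a field line ends at the charge that is nearest to its seed in a weighted sense (Theorem~\ref{thm:voronoi}).
\item Three evaluations of a polynomially accurate denoiser find that charge with probability $1-o(1)$ (Theorem~\ref{thm:three}). The denoiser needs no smoothness, and its errors may be adversarial. For independent points, $O(\log^2N)$ evaluations give a polynomially small failure probability (Theorem~\ref{thm:high}).
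\item On independent, equally weighted clouds of unknown size, polynomially accurate denoisers for log-concave additive noise require $\Omega(\sqrt{N/\log N})$ evaluations (Theorem~\ref{thm:lower}).
\item Hashing turns any distribution on $\{0,1\}^n$ into a random cloud. Three evaluations of the denoiser of the hashed data then suffice for vanishing total variation error (Corollary~\ref{cor:all}).
\end{itemize}

\section{Background and Related works}

{\bf Poisson equation on the sphere} Let $\omega$ be the uniform probability measure on $S^N\subset\R^{N+1}$. Let $V(\theta)$ be the measure of a cap of angular radius $\theta$, so that $V'(\theta)\propto\sin^{N-1}\theta$. Consider a distribution $p=\sum_{i=1}^Mw_i\delta_{X_i}$ on $S^N$. Write $\theta_i(x)$ for the angle between $x$ and $X_i$, and $u_i(x)$ for the unit tangent vector at $x$ pointing to $X_i$. Thus $X_i=x\cos\theta_i+u_i\sin\theta_i$. The attracting \emph{Poisson field} of $p$ is
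\begin{equation}\label{eq:field}
F(x)=\sum_i w_if(\theta_i)\,u_i,\qquad f=\frac{1-V}{V'} .
\end{equation}
It is the gradient field with $\nabla\cdot F=1-p$, where densities are taken with respect to $\omega$. In flat space, PFGM and PFGM++ \cite{PFGM,PFGMpp} add coordinates to keep the field lines from collapsing. On the sphere, the uniform background charge plays that role.

{\bf Gravitational allocation} The basins of such fields have been studied in fixed dimension \cite{NSV,CPPR}, and on $S^2$ by Holden, Peres and Zhai \cite{HPZ}. Proposition~\ref{prop:gauss} below is their argument, written for general dimension and weights. We study the limit $N\to\infty$.

{\bf Query complexity of diffusion} Xun and Price \cite{XP} proved the $\widetilde\Omega(\sqrt N)$ lower bound using random clouds in product spaces. Chen and Wang \cite{CW} showed that random clouds in the hypercube cost $\widetilde\Theta(\sqrt N)$ evaluations for Gaussian and uniform diffusion, and $\widetilde\Omega(N)$ for masked diffusion. Matching Gaussian upper bounds for general targets appear in \cite{CCCLWZ,SA}. Our lower bound adapts the argument of \cite{XP}. Our main contribution is the upper bound.

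{\bf Time-free models and races} Denoisers without a noise-level input are studied in \cite{Sun,KPCS,SDM}, and autonomous transport to singular targets in \cite{BTM}. Few-step generators are usually obtained by training a network to represent the flow map \cite{CM,BTM}, whereas we use only the denoiser. The selection rule that emerges from the flow is the exponential race familiar from min-wise hashing and channel simulation \cite{Broder,LEG}. Recovering the winner of such a race from a linear measurement is the idea behind precision sampling \cite{AKO}.

\section{Poisson Flow on the Sphere}

We first identify where the field lines end (Section~\ref{sec:race}). We then express the field as a denoiser (Section~\ref{sec:learn}) and give the sampler (Section~\ref{sec:sample}).

Fix constants $0<\kappa_-<\kappa_+$. Throughout, $N$ is sufficiently large and $\ell=\log N$. Unless stated otherwise, the constants $c,C$ and all asymptotic notation depend only on $\kappa_\pm$.

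\begin{definition}
A \emph{random cloud} is a distribution $p=\sum_iw_i\delta_{X_i}$ with deterministic weights $w_i\in[e^{-\kappa_+N},e^{-\kappa_-N}]$ and with points $X_i\sim\omega$ that are pairwise independent.
\end{definition}

\subsection{Field lines run a race}\label{sec:race}

Let $x(t)$ solve $\dot x=F(x)$, starting from a seed $x_0\sim\omega$ that is independent of the data.

\begin{proposition}\label{prop:gauss}
Fix distinct points $X_i$ and positive weights summing to one. Almost surely, $x(t)$ reaches a data point $T(x_0)$ at a finite time $\tau$. Moreover $T(x_0)\sim p$, $\P(\tau>t)=e^{-t}$, and for every measurable $\psi\ge0$,
\begin{equation}\label{eq:occ}
\E\int_0^\tau\psi(x(t))\,dt=\int\psi\,d\omega .
\end{equation}
\end{proposition}

Give each charge a \emph{clock}
\[
\Gamma_i(x)=V(\theta_i(x))/w_i,\qquad\text{and let}\qquad I=\arg\min_i\Gamma_i(x_0).
\]
For equal weights, $X_I$ is the nearest neighbor of the seed.

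\begin{theorem}\label{thm:voronoi}
For a random cloud, $\P(T(x_0)\neq X_I)\le CN^{-1/4}\log^2N$.
\end{theorem}

\begin{proof}[Proof sketch]
The pull of charge $i$ makes its own clock decrease at rate $1-V(\theta_i)\approx1$, whatever its weight. The other strong charges pull in nearly orthogonal directions, and the weak ones cancel. So the small clocks all run down at the same speed, and the smallest reaches zero first. The identity \eqref{eq:occ} controls the errors along the trajectory. The formal proof is in Appendix~\ref{app:voronoi}.
\end{proof}

\subsection{Learning the field by denoising}\label{sec:learn}

Given $X\sim p$, draw an angle with density proportional to $(1-V(\theta))/\sin\theta$ on $[1/N,\pi]$. Let $Y$ be a uniform point at that angle from $X$. This noise depends only on $N$. Put
\[
k(\theta)=\frac{f(\theta)}{\sin\theta}\1\{\theta\ge1/N\},\qquad Z(x)=\sum_iw_ik(\theta_i(x)),\qquad \bar k=\int_0^\pi kV'\,d\theta\le2\ell .
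\]
Then $Y$ has law $q=Z\omega/\bar k$, and the denoiser is $D(x)=\E[X\mid Y=x]=Z^{-1}\sum_iw_ik(\theta_i)X_i$. Let $P_x$ be the projection onto the tangent space at $x$. Whenever all $\theta_i(x)\ge1/N$,
\begin{equation}\label{eq:tangent}
P_xD(x)=F(x)/Z(x).
\end{equation}
Minimizing $\E|\hat D(Y)-X|^2$ therefore learns the direction of the Poisson field. The \emph{excess loss} of an estimate $\hat D$ is $\int|\hat D-D|^2dq$. An estimate may be any measurable function. It may depend on the cloud in any way, but not on the random choices of the sampler.

\subsection{Two Euler steps and a jump}\label{sec:sample}

For $g\in\R^{N+1}$, define the \emph{jitter} $J_gy=(y+g/N)/|y+g/N|$. Algorithm~\ref{alg} takes two jittered Euler steps along the normalized field and then denoises. It is not given the size of the cloud, the weights, or $\kappa_\pm$.

\begin{algorithm}[h]
\caption{Sampling with three evaluations}\label{alg}
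\begin{algorithmic}
\STATE Set $h_0=\ell^{1/4}/N$ and $h_1=\ell^2/N$, and draw $x_0\sim\omega$
\FOR{$j=0,1$}
\STATE $e_j=P_{x_j}\hat D(x_j)/|P_{x_j}\hat D(x_j)|$ \quad (any unit tangent vector if the denominator is zero)
\STATE $y_j=x_j\cos h_j+e_j\sin h_j$
\STATE $x_{j+1}=J_{g_j}y_j$ with a fresh $g_j\sim\mathcal N(0,I_{N+1})$
\ENDFOR
\RETURN $\hat X=\hat D(x_2)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:three}
For a random cloud and any $\hat D$ with excess loss at most $N^{-9}$, Algorithm~\ref{alg} satisfies
\[
\P\big(|\hat X-T(x_0)|>2N^{-3}\big)\le C(\log N)^{-1/40}.
\]
The probability is over the cloud and the sampler.
\end{theorem}

\begin{proof}[Proof sketch]
The first step multiplies each small clock $\Gamma_i$ by about $e^{-s/\Gamma_i}$, with a common large $s$. Charge $I$ then dominates the field, so the second direction points almost exactly at it. After the second step it also dominates the posterior, and the denoiser returns it.

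The difficulty is that $\hat D$ is accurate only on average and itself selects the query points. The first step is short enough for the jitter to hide it, up to a factor $N^{o(1)}$. The second step is too long for this. However, it is almost radial about $X_I$, so it leads to points that the training noise visits. The formal proof is in Appendix~\ref{app:three}.
\end{proof}

Since $T(x_0)\sim p$ for each fixed cloud, Theorem~\ref{thm:three} implies the usual guarantee for a smoothed target. Given the cloud, convolve both $p$ and the law of $\hat X$ with $\mathcal N(0,\gamma^2I_{N+1})$, for any $\gamma\ge N^{-2}$. The expected total variation distance between the two results is $O((\log N)^{-1/40})$.

The slow rate comes from the short first step. It can be avoided by reading $u_I$ off the Jacobian of the field at the seed, of which it is nearly the top eigenvector (Appendix~\ref{app:high}).

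\begin{theorem}\label{thm:high}
There is a sampler using $O(\log^2N)$ evaluations with the following property. For a random cloud with mutually independent points, and any $\hat D$ with excess loss at most $N^{-15}$,
\[
\P\big(|\hat X-T(x_0)|>2N^{-3}\big)\le CN^{-1/20}\log N .
\]
\end{theorem}

\section{Consequences for Generative Modeling}

We now compare with diffusion on the same data (Section~\ref{sec:lower} and Table~\ref{tab}), and then treat arbitrary discrete data (Section~\ref{sec:all}).

\begin{table}[h]
\centering
\caption{NFE on independent, equally weighted clouds of unknown size $e^{\Theta(N)}$ in $S^N$, given polynomially accurate denoisers.}\label{tab}
\begin{tabular}{lcc}
\toprule
Model & NFE & Failure probability\\
\midrule
Gaussian or log-concave noise, any sampler & $\Omega(\sqrt{N/\log N})$ & below $9/10$\\
Spherical Poisson flow (Theorem~\ref{thm:three}) & $3$ & $o(1)$\\
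Spherical Poisson flow (Theorem~\ref{thm:high}) & $O(\log^2N)$ & $N^{-\Omega(1)}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Failure of log-concave diffusions}\label{sec:lower}

Let $(\xi_t)$ be any measurable family of noise vectors in $\R^{N+1}$ with log-concave densities $\phi_t$, and let $D_t(y)=\E[X\mid X+\xi_t=y]$. Up to rescaling, this includes VE and VP diffusion and flow matching from a Gaussian prior. Call a family $(\hat D_t)$ \emph{$A$-accurate} if, for every $t$,
\[
\|\hat D_t-D_t\|_{L^2(p*\phi_t)}\le N^{-A}s_t,\qquad s_t=\min\{1,\|\xi_t\|_{L^4}\}.
\]
For Gaussian noise of level $\sigma$, this implies a score error of $O(N^{1/2-A}/\sigma)$.

\begin{theorem}\label{thm:lower}
For every $A>0$ there is $c=c(A,\kappa_\pm)>0$ such that the following holds for $N\ge N_0(A,\kappa_\pm)$. Consider any randomized sampler that makes at most $c\sqrt{N/\log N}$ adaptive queries $(t,y)\mapsto\hat D_t(y)$. There are $M\in[e^{\kappa_-N},e^{\kappa_+N}]$ and $A$-accurate denoisers for the equally weighted cloud of $M$ independent uniform points such that, with probability at least $9/10$, the output is farther than $e^{-\kappa_+}/2$ from every data point.
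\end{theorem}

\begin{proof}[Proof sketch]
The log-density of log-concave noise fluctuates by only $\widetilde O(\sqrt N)$. Hence each query is informative only when $\log M$ lies in a window of that width, within a range of length $\Theta(N)$. The formal proof is in Appendix~\ref{app:lower}.
\end{proof}

The two sides of the comparison use the same data, the same regression target and the same loss. Only the noise differs, and the diffusion denoisers may be more accurate by any polynomial factor.

\subsection{Arbitrary discrete distributions}\label{sec:all}

Theorem~\ref{thm:three} needs only pairwise independence, which universal hashing \cite{CWeg} provides.

\begin{corollary}\label{cor:all}
Let $N=3n$. There are a randomized encoder $\{0,1\}^n\to S^N$ and a decoder, specified by a data-independent random key, with the following property. Let $\pi$ be any distribution on $\{0,1\}^n$. For each key, let $\hat D$ have excess loss at most $N^{-9}$ for the encoded distribution. Then the law $\hat\pi$ of the decoded output of Algorithm~\ref{alg} satisfies
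\[
\E_{\rm key}\,\mathrm{TV}(\hat\pi,\pi)\le C(\log n)^{-1/40},
\]
with $C$ absolute. The encoder and decoder use polynomially many real arithmetic operations, reductions modulo one and Gaussian quantile evaluations.
\end{corollary}

\begin{proof}
The key consists of independent uniform $R\in\mathbb F_2^{(N+1)\times2n}$, $r\in\mathbb F_2^{N+1}$ and $\alpha,\beta\in[0,1)^{N+1}$. Let $Q$ be the quantile function of $|\mathcal N(0,1)|$. For $v\in\{0,1\}^{2n}$, also read as an integer, set
\[
(G_v)_j=(-1)^{(Rv+r)_j}\,Q(\alpha_j+v\beta_j\bmod1),\qquad X_v=G_v/|G_v| .
\]
For $v\ne v'$, the vectors $Rv+r$ and $Rv'+r$ are independent and uniform. So are $\alpha+v\beta$ and $\alpha+v'\beta$ modulo one. Hence the $G_v$ are pairwise independent standard Gaussian vectors.

To encode a datum, replace it by a uniform string with probability $2^{-n}$, append $n$ random bits to obtain $v$, and output $X_v$. The weights $w_v$ lie in $[2^{-3n},2^{-n}]$, so the encoded distribution is a random cloud. To decode, read $Rv+r$ from the signs of $\hat X$, solve for $v$, and keep the first $n$ bits.

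For almost every key, the label of $T(x_0)$ has law $w$ by Proposition~\ref{prop:gauss}. The law of its first $n$ bits is within $2^{-n}$ of $\pi$. The decoder recovers this label unless one of three events occurs. First, $R$ may fail to be injective, which has probability at most $2^{-n}$. Second, a coordinate of $T(x_0)$ may have modulus at most $2N^{-3}$. This has probability $O(N^{-3/2})$, since each coordinate of each $X_v$ has density $O(\sqrt N)$. The third is the failure event of Theorem~\ref{thm:three}.
\end{proof}

\section{Conclusion}

On high-dimensional random clouds, the spherical Poisson flow runs a race whose winner can be read from the field near the seed. Three evaluations of a polynomially accurate denoiser then do what no diffusion with log-concave noise can do in $o(\sqrt{N/\log N})$ evaluations when the size of the cloud is unknown. In this setting, a concentrated noise level is a provable obstacle and a Poisson field removes it, in line with the hypothesis of \cite{PFGM}.

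\appendix
\section{Proofs}

\subsection{Gauss's Law and Basic Estimates}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
The field $f(\theta_i)u_i$ is smooth away from $X_i$, including at $-X_i$. Its divergence is $-(fV')'/V'=1$. Since $f(\theta)\to\infty$ as $\theta\to0$, we have $\dot\theta_i\le-1$ in a small cap $C_i$ about $X_i$. So a trajectory that enters $C_i$ reaches $X_i$ in finite time, and backward trajectories exist for all time.

The time-$t$ map is therefore a diffeomorphism from $\{\tau>t\}$ onto the sphere minus the charges, with Jacobian $e^t$. The law of $x(t)$ on $\{\tau>t\}$ is $e^{-t}\omega$. This gives the law of $\tau$ and \eqref{eq:occ}.

The inward flux through $\partial C_i$ is $w_i(1-\omega(C_i))-(1-w_i)\omega(C_i)=w_i-\omega(C_i)$. Hence $X_i$ absorbs mass $\omega(C_i)+\int_0^\infty e^{-t}(w_i-\omega(C_i))\,dt=w_i$.
\end{proof}

The derivative of $\sin^N\theta/(N\cos\theta)$ is $\sin^{N-1}\theta\,(1+N^{-1}\tan^2\theta)$, and the normalizing constant of $V'$ is of order $\sqrt N$. Integrating gives, for $0<\theta<\pi/2$,
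\begin{equation}\label{eq:cap}
N\cot\theta\le\frac{V'(\theta)}{V(\theta)}\le N\cot\theta+\tan\theta,\qquad \frac1N\log V(\theta)\to\log\sin\theta .
\end{equation}
Call $i$ \emph{moderate} at $x$ if $|\log\Gamma_i(x)|\le\kappa_-N/2$. In that case $V(\theta_i)\in[e^{-2\kappa_+N},e^{-\kappa_-N/2}]$, so $\theta_i$ lies in a fixed compact subinterval of $(0,\pi/2)$. Put
\[
a_i=Nw_if(\theta_i),\qquad b_i=w_i\big(1+Nf(\theta_i)\cot\theta_i\big),\qquad W_t=\sum_{i:\,\Gamma_i>t}a_iu_i .
\]
Thus $NF=\sum_ia_iu_i$, and $W_t$ is the contribution of the weak charges.

For $y\in S^N$ and a standard Gaussian $g$, let $\eta_i=1+|\ip g{X_i}|+|\ip gy|$. Call $g$ \emph{tame} for $(y,i)$ if $|g|^2\le2N$ and $\eta_i\le9\sqrt\ell$. This fails with probability at most $5N^{-8}$.

\begin{lemma}\label{lem:clock}
Let $i$ be moderate at $x$.
\begin{enumerate}
\item[(a)] $a_i=(1+O(1/N))\tan\theta_i/\Gamma_i$ and $b_i=(1+O(1/N))/\Gamma_i$. Also $Nw_ik(\theta_i)\asymp1/\Gamma_i$ and $V'(\theta_i)\asymp Nw_i\Gamma_i$.
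\item[(b)] If $x'\in S^N$ and $d=N\ip{x'-x}{X_i}$ satisfies $|d|\le\ell^2$, then
\[
\log\Gamma_i(x')=\log\Gamma_i(x)-d\,\frac{\cos\theta_i(x)}{\sin^2\theta_i(x)}+O(\ell^4/N).
\]
\item[(c)] If $g$ is tame for $(x,i)$, then $|\log\Gamma_i(J_gx)-\log\Gamma_i(x)|\le C\eta_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{eq:cap} and $V(\theta_i)=w_i\Gamma_i$. For (b), the derivative of $\log V(\theta)$ with respect to $\cos\theta$ is $-N\cos\theta/\sin^2\theta+O(1)$, and $\cos\theta_i$ changes by $d/N$. For (c), we have $|x+g/N|^2=1+O(\eta_i/N)$, so (b) applies with $d=O(\eta_i)$.
\end{proof}

\begin{lemma}\label{lem:mom}
Let $x$ be independent of a random cloud, and let $\nu(t)=\#\{i:\Gamma_i(x)\le t\}$.
\begin{enumerate}
\item[(a)] For nonnegative $\psi$, $\E\sum_i\psi(\Gamma_i)\le\int_0^\infty\psi$ and $\E\sum_{i\ne j}\psi(\Gamma_i,\Gamma_j)\le\int_0^\infty\!\int_0^\infty\psi$.
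\item[(b)] For $0<t\le N$, $\nu(t)$ has mean $t$ and variance at most $t$. Hence $\P(\min_i\Gamma_i\le t)\le t$ and $\P(\min_i\Gamma_i>t)\le1/t$.
\item[(c)] For $1\le t\le N$, $\E\sum_{\Gamma_i>t}(a_i^2+b_i^2)\le C/t$ and $\E|W_t|^2\le C/t$.
\item[(d)] With probability $1-O(1/N)$, $|\ip{u_i}{u_j}|\le N^{-1/3}$ for all $i\ne j$ with $\Gamma_i,\Gamma_j\le N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on $x$. The pairs $(\Gamma_i,u_i)$ are pairwise independent. Each $\Gamma_i$ is uniform on $[0,1/w_i]$, and $u_i$ is a uniform unit tangent vector independent of $\Gamma_i$. This gives (a) and (b). The expected number of pairs violating (d) is at most $2N^2e^{-N^{1/3}/2}$.

For (c), choose $\theta_*<\pi/2$ with $\sin\theta_*=e^{-\kappa_-/4}$. If $\theta_i\le\theta_*$, then \eqref{eq:cap} gives $a_i+|b_i|\le C/\Gamma_i$. By (a), these terms contribute at most $C/t$.

Since $V'$ is log-concave, $f$ is decreasing, and $f(\theta_*)=e^{\kappa_-N/4+o(N)}$. For $\theta>\pi/2$, applying \eqref{eq:cap} at $\pi-\theta$ gives $Nf(\theta)|\cot\theta|\le1$. So $a_i+|b_i|\le w_ie^{\kappa_-N/3}$ when $\theta_i>\theta_*$, and these terms contribute at most $e^{-\kappa_-N/3}$. Finally, the summands of $W_t$ are centered and pairwise independent.
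\end{proof}

\subsection{Formal Proof of Theorem~\ref{thm:voronoi}}\label{app:voronoi}

Let $\zeta=N^{-2}$ and $\delta=\ell N^{-1/4}$. Let $\tau'\le\tau$ be the first time at which some clock is at most $\zeta$. Along the flow, \eqref{eq:field} gives
\begin{equation}\label{eq:tick}
\dot\Gamma_i=-1+R_i,\qquad R_i=V(\theta_i)-\frac{V'(\theta_i)}{Nw_i}\sum_{j\ne i}a_j\ip{u_i}{u_j}.
\end{equation}

\paragraph{The small clocks run at the same speed.} Let $\Phi=\1\{\min_j\Gamma_j\ge\zeta\}\sum_{\Gamma_i\le3\ell}|R_i|$. By Lemma~\ref{lem:clock}(a),
\[
\Phi\le C\ell\,\nu(3\ell)\big(e^{-\kappa_-N}+|W_N|\big)+C\ell\sum_{i\neq j}\1\{\Gamma_i\le3\ell,\ \zeta\le\Gamma_j\le N\}\frac{|\ip{u_i}{u_j}|}{\Gamma_j}.
\]
At a fixed point $x$, we have $\E[\,|\ip{u_i}{u_j}|\mid\Gamma_i,\Gamma_j]\le N^{-1/2}$. Lemma~\ref{lem:mom} and Cauchy--Schwarz then give $\E\Phi(x)\le C\ell^3N^{-1/2}$. By Proposition~\ref{prop:gauss}, Lemma~\ref{lem:mom} and Markov's inequality, all of the following hold with probability $1-O(\ell^2N^{-1/4})$:
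\begin{itemize}
\item $\tau\le\ell$ and $\int_0^\tau\Phi(x(t))\,dt\le\delta$;
\item all initial clocks exceed $\zeta$;
\item no initial clock of size at most $2\ell$ is within $2\delta$ of another initial clock.
\end{itemize}
Work on this event, at times $t\le\tau'$. A clock that starts above $2\ell$ stays at least $\ell-\delta$. Any other clock never reaches $3\ell$, and so satisfies $|\Gamma_i(x(t))-\Gamma_i(x_0)+t|\le\delta$.

Suppose that clock $i$ equals $\zeta$ at time $\tau'$. Then $\Gamma_I(x_0)\le\Gamma_i(x_0)\le2\ell$. Since $\Gamma_I(x(\tau'))\ge\zeta$,
\[
\Gamma_i(x_0)\le\zeta+\tau'+\delta\le\Gamma_I(x_0)+2\delta .
\]
Hence $i=I$.

\paragraph{The trajectory does not escape.} Suppose that some clock $i$ reaches $\zeta$, but $T(x_0)=X_j$ with $j\ne i$. Then either $\Gamma_i(X_j)\le2\zeta$, or $\Gamma_i$ climbs from $\zeta$ to $2\zeta$.

Given the cloud, $T(x_0)=X_j$ has probability $w_j$. So the first alternative has probability at most $\sum_jw_j\sum_{i\ne j}2\zeta w_i\le2\zeta$. The second alternative forces
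\[
\int_0^\tau\sum_i\1\{\zeta\le\Gamma_i\le2\zeta\}(\dot\Gamma_i)_+\,dt\ge\zeta .
\]
In this range, \eqref{eq:tick} gives $(\dot\Gamma_i)_+\le C\zeta\sum_{j\ne i}a_j$. At a fixed point, $\E a_j=Nw_j\int_0^\pi(1-V)=\pi Nw_j/2$. By \eqref{eq:occ} and pairwise independence, the integral has mean at most $CN\zeta^2$. The second alternative therefore has probability at most $CN\zeta=C/N$. \qed

\subsection{Formal Proof of Theorem~\ref{thm:three}}\label{app:three}

We use the following change of measure. For a standard Gaussian $g$, a vector $v$ and a measurable set $E$, Cauchy--Schwarz gives
\begin{equation}\label{eq:shift}
\P(g+v\in E)\le e^{|v|^2/2}\,\P(g\in E)^{1/2}.
\end{equation}
Let $B=\{|\hat D-D|>N^{-3}\}$, so that $q(B)\le N^{-3}$.

We first analyze an ideal last step, aimed exactly at a charge. Set $\Lambda=N^{1/20}$, $U_i=\{1/\Lambda\le\Gamma_i\le\Lambda\}$ and $\Psi_i(x)=x\cos h_1+u_i(x)\sin h_1$. Define
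\[
\Sigma(x)=\sum_i\1_{U_i}(x)\,\P_g\big(|\hat D(J_g\Psi_i(x))-X_i|>2N^{-3}\big).
\]

\begin{lemma}\label{lem:land}
$\E\int\Sigma\,d\omega\le N^{-9/10}$.
\end{lemma}

\begin{proof}
Let $x\in U_i$, $y=\Psi_i(x)$ and $x'=J_gy$. Since $\theta_i(y)=\theta_i(x)-h_1$, Lemma~\ref{lem:clock}(b) gives $-\log\Gamma_i(y)\asymp\ell^2$. If $g$ is tame for $(y,i)$, parts (a) and (c) of that lemma give
\begin{equation}\label{eq:land}
w_ik(\theta_i(x'))\ge N^5,\qquad k(\theta_i(y))\le\Lambda\,k(\theta_i(x')).
\end{equation}
Let $Z_{-i}=Z-w_ik(\theta_i)$. If in addition $Z_{-i}(x')\le N$, then $|D(x')-X_i|\le2N^{-4}$. If also $x'\notin B$, then $|\hat D(x')-X_i|\le2N^{-3}$. We bound the three ways to fail, using $\sum_i\omega(U_i)\le\Lambda$.

Jitters that are not tame contribute at most $5\Lambda N^{-8}$.

The point $x'$ and the event $x\in U_i$ depend only on $(x,g,X_i)$. Each other $X_j$ is uniform and independent of this triple. So $Z_{-i}(x')$ has conditional mean at most $\bar k$, and the second failure contributes at most $\Lambda\bar k/N$.

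For the third failure, fix the cloud. The map $\Psi_i$ translates the polar angle about $X_i$. Hence the image of $\omega|_{U_i}$ has, on its support, the density
\[
\frac{V'(\theta_i(y)+h_1)}{V'(\theta_i(y))}\le CN\Lambda\,w_ik(\theta_i(y))
\]
with respect to $\omega$. Here we used Lemma~\ref{lem:clock}(a), and $k\ge1/(2V')$ on $[1/N,\pi/2]$. The jitter preserves $\omega$. By \eqref{eq:land}, tame jitters that land in $B$ therefore contribute at most
\[
CN\Lambda^2\sum_i\int_Bw_ik(\theta_i)\,d\omega=CN\Lambda^2\,\bar k\,q(B)\le C\ell\Lambda^2N^{-2}.\qedhere
\]
\end{proof}

Call a point $x$ \emph{regular} if
\[
\min_i\Gamma_i\ge1/N,\qquad N^{-2}\le Z\le\sqrt N,\qquad|W_{\sqrt N}|\le N^{-1/8},\qquad x\notin B,\qquad\Sigma\le N^{-1/2}.
\]

\begin{lemma}\label{lem:reg}
A uniform point independent of the cloud and of $\hat D$ is regular with probability $1-O(N^{-1/4})$. At a regular point $x$ the following hold.
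\begin{enumerate}
\item[(a)] If $|NF|\ge N^{-1/2}$, the direction of $P_x\hat D(x)$ is within $2/N$ of $F/|F|$.
\item[(b)] Let $x\in U_i$, and let $e$ be a unit tangent vector with $|e-u_i|\le\ell^{-2}$. Then $\hat D(J_g(x\cos h_1+e\sin h_1))$ is within $2N^{-3}$ of $X_i$, except with probability $2N^{-1/4}$ over $g$.
\end{enumerate}
\end{lemma}

\begin{proof}
With probability $1-O(N^{-1/2})$, the smallest clock lies in $[1/N,\sqrt N]$. This implies $Z\ge cN^{-3/2}$. Also,
\begin{equation}\label{eq:bad}
\omega(B\cap\{Z\ge N^{-2}\})\le N^2\,\bar k\,q(B)\le2\ell/N .
\end{equation}
The other conditions follow by Markov's inequality from $\E Z=\bar k$, Lemma~\ref{lem:mom}(c) and Lemma~\ref{lem:land}.

At a regular point all $\theta_i\ge c$, so \eqref{eq:tangent} holds. In (a), $|P_xD|\ge N^{-2}$, while the estimation error is at most $N^{-3}$. In (b), the point being jittered is within $1/N$ of $\Psi_i(x)$. So \eqref{eq:shift} bounds the failure probability by $e^{1/2}\Sigma(x)^{1/2}$.
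\end{proof}

Now set $K=\ell^{1/4}$, $L=\ell^{1/40}$ and $\cA=\{i:\Gamma_i(x_0)\le N\}$. Quantities written without an argument are evaluated at $x_0$.

\paragraph{Step 1: the seed.} By Lemmas~\ref{lem:mom} and~\ref{lem:reg}, with probability $1-O(1/L)$ the seed is regular, the conclusion of Lemma~\ref{lem:mom}(d) holds, and
\[
\frac1L\le\Gamma_I\le L,\quad\min_{j\ne I}\Gamma_j\ge\Gamma_I+\frac1{L^2},\quad\sum_{j\in\cA}\frac1{\Gamma_j}\le\ell^2,\quad\sum_{j\in\cA}\frac1{\Gamma_j^2}\le L^2,\quad|W_N|\le N^{-1/3}.
\]
Indeed, the expected number of pairs $i\ne j$ with $\Gamma_i\le L$ and $0\le\Gamma_j-\Gamma_i\le L^{-2}$ is at most $1/L$. The two sums, restricted to $\Gamma_j\ge1/L$, have means at most $\log(NL)$ and $L$.

On this event $|\cA|\le N\ell^2$, and
\[
\ip{NF}{u_i}=\frac{\tan\theta_i}{\Gamma_i}+O(N^{-1/4})\quad(i\in\cA),\qquad \frac cL\le|NF|\le CL .
\]

\paragraph{Step 2: the first step separates the winner.} Let $s=K/|NF|$, so that $s\ge cK/L$. By Lemma~\ref{lem:reg}(a), uniformly over $i\in\cA$,
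\[
N\ip{y_0-x_0}{X_i}=K\sin\theta_i\ip{e_0}{u_i}+o(1)=\frac{s\,\sin^2\theta_i}{\Gamma_i\cos\theta_i}+o(1).
\]
The angular factors cancel in Lemma~\ref{lem:clock}(b), which yields
\[
\log\Gamma_i(y_0)=\log\Gamma_i-s/\Gamma_i+o(1).
\]
For $j\ne I$ we have $1/\Gamma_I-1/\Gamma_j\ge1/(2L^4)$. Since $K/L^5=\ell^{1/8}$,
\[
\sum_{j\in\cA\setminus\{I\}}\frac{\Gamma_I(y_0)}{\Gamma_j(y_0)}\le2L\ell^2e^{-c\ell^{1/8}} .
\]
Except with probability $N^{-6}$, $g_0$ is tame for all $(y_0,i)$ with $i\in\cA$. By Lemma~\ref{lem:clock}(c), the jitter then multiplies the $j$th term by at most $e^{C(\eta_I+\eta_j)}$. This factor has bounded mean given the cloud and $y_0$. By Markov's inequality, outside a further event of probability $O(1/L)$, all $i\in\cA$ are moderate at $x_1$ and
\begin{equation}\label{eq:dom}
\sum_{j\in\cA\setminus\{I\}}\frac{\Gamma_I(x_1)}{\Gamma_j(x_1)}\le\ell^{-3},\qquad|\log\Gamma_I(x_1)|\le C\sqrt\ell .
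\end{equation}

\paragraph{Step 3: the second query is regular.} Let $\tilde x=J_{g_0}x_0$. The pair $(x_0,\tilde x)$ is independent of the cloud and of $\hat D$. Its law is rotation invariant, so it has uniform marginals and is exchangeable.

Thus $\tilde x$ is regular with probability $1-O(N^{-1/4})$. By exchangeability and Lemmas~\ref{lem:clock}(c) and~\ref{lem:mom}(b),
\[
\P\big(\exists i:\Gamma_i(\tilde x)\le\sqrt N,\ \Gamma_i(x_0)>N\big)=\P\big(\exists i:\Gamma_i(x_0)\le\sqrt N,\ \Gamma_i(\tilde x)>N\big)\le\frac1N+5N^{-15/2}.
\]
We always have $|y_0-x_0|\le K/N$. Apply \eqref{eq:shift} conditionally on the cloud, $\hat D$ and $x_0$, and then use Jensen's inequality. An event of probability $\epsilon$ for $(x_0,\tilde x)$, which may involve the cloud and $\hat D$, then has probability at most $e^{\sqrt\ell/2}\sqrt\epsilon$ for $(x_0,x_1)$.

So, except with probability $N^{-1/8+o(1)}$, the point $x_1$ is regular and every $i$ with $\Gamma_i(x_1)\le\sqrt N$ belongs to $\cA$.

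\paragraph{Step 4: the jump.} By Step 3, \eqref{eq:dom} and Lemma~\ref{lem:clock}(a),
\[
NF(x_1)=a_I(x_1)\big(u_I(x_1)+O(\ell^{-3})\big),\qquad a_I(x_1)\ge e^{-C\sqrt\ell},\qquad x_1\in U_I .
\]
Lemma~\ref{lem:reg}(a) gives $|e_1-u_I(x_1)|\le\ell^{-2}$. Lemma~\ref{lem:reg}(b) then gives $|\hat X-X_I|\le2N^{-3}$, except with probability $2N^{-1/4}$. Theorem~\ref{thm:voronoi} identifies $X_I$ with $T(x_0)$, and the total failure probability is $O(1/L)$. \qed

\subsection{Formal Proof of Theorem~\ref{thm:high}}\label{app:high}

We keep the notation $\Lambda$ and $\cA$, and write $P=P_{x_0}$. Every event that we discard has probability $O(\ell/\Lambda)$.

\paragraph{The Jacobian at the seed.} We have $f'=-1-(N-1)f\cot\theta$, and the Hessian of $\theta_i$ is $\cot\theta_i\,(P-u_iu_i^\top)$. Hence, when all $\theta_i>1/N$,
\[
H:=\nabla F=\frac PN+\sum_ib_i\Big(u_iu_i^\top-\frac PN\Big),\qquad\nabla Z=\sum_i\frac{b_iu_i}{\sin\theta_i}.
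\]
We may assume the following.
\begin{itemize}
\item The seed is regular, the conclusion of Lemma~\ref{lem:mom}(d) holds, and all $\sin\theta_i\ge e^{-2\kappa_+}$. The last condition follows from \eqref{eq:cap} and a union bound.
\item $\sum_{\cA}\Gamma_j^{-1}\le\Lambda$, $\Gamma_I\le\ell$, $\min_{j\ne I}\Gamma_j\ge\Gamma_I+1/\Lambda$, and $\nu(3\ell)\le m:=\lceil10\ell\rceil$. The second and fourth conditions follow from mutual independence and Chernoff bounds. The other two follow as in Step 1.
\item In the sums for $NF$, $H$ and $\nabla Z$, the terms with $i\notin\cA$ add up to norm at most $N^{-1/3}$. After restriction to $\sin\theta_i\ge e^{-2\kappa_+}$ these terms are still centered and independent, so Lemma~\ref{lem:mom}(c) applies.
\item $Z\ge c$. Indeed, $\sum_i\Gamma_i^{-1}\1\{1\le\Gamma_i\le e^{\kappa_-N/2}\}$ has mean $\kappa_-N/2$ and variance at most one, and Lemma~\ref{lem:clock}(a) applies.
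\end{itemize}
Then $|NF|+|\nabla Z|\le C\Lambda$, and $H=\sum_{\cA}\Gamma_i^{-1}u_iu_i^\top+O(N^{-1/3})$ in operator norm. The Gram matrix of the vectors $u_i/\sqrt{\Gamma_i}$, $i\in\cA$, is within $\Lambda N^{-1/3}$ of its diagonal in Frobenius norm. By Weyl's inequality, the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $H$ are the ordered numbers $1/\Gamma_i$, $i\in\cA$, padded with zeros, up to $O(N^{-1/4})$. In particular,
\[
\frac1{2\ell}\le\lambda_1=\|H\|\le2\Lambda,\qquad\lambda_1-\lambda_2\ge N^{-1/16},\qquad|\lambda_j|\le\frac{\lambda_1}2\quad(j>m).
\]
Let $v_1$ be a top unit eigenvector. By the spectral gap, for every unit tangent vector $e$,
\begin{equation}\label{eq:ritz}
\ip e{He}\ge\lambda_1-O(N^{-1/4})\quad\Longrightarrow\quad\min_\pm|e\pm v_1|=O(N^{-3/32}).
\end{equation}
The vector $u_I$ satisfies the hypothesis of \eqref{eq:ritz}.

\paragraph{Products with $H$.} Let $G(x)=P_xD(x)$ and $\hat G(x)=P_x\hat D(x)$, extended to be constant along rays. For a unit tangent vector $v$, draw a fresh Gaussian $g$, set $\delta=N^{-4}$, and compute
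\begin{equation}\label{eq:fd}
\delta^{-1}P\big[\hat G(x_0+\delta g+\delta v)-\hat G(x_0+\delta g)\big].
\end{equation}
The set $B'=\{|\hat D-D|>N^{-6}\}$ has $q(B')\le N^{-3}$. As in \eqref{eq:bad}, $\E\,\omega(B')=O(N^{-1/2})$. The direction of $x_0+\delta g$ is uniform. By \eqref{eq:shift}, each query point therefore lies in $B'$ with probability $O(N^{-1/4})$, however $v$ was chosen. We may assume that all $O(\ell^2)$ queries avoid $B'$ and have $|g|^2\le2N$.

Where $\sin\theta\ge c$, monotonicity of $f$ and \eqref{eq:cap} give $f\ge c'/N$. The equation for $f'$ then gives $|f^{(j)}|\le CN^jf$ for $j\le2$. So within distance $N^{-3}$ of $x_0$, the $j$th derivatives of $F$ and $Z$ are at most $CN^jZ$. It follows that $G=F/Z$ has second derivatives $O(N^2)$ there.

Since $Z\nabla G=H-F\nabla Z^\top/Z$ and $c\le Z\le\sqrt N$, the vector \eqref{eq:fd} equals
\[
Z^{-1}\big(Hv+O(N^{-9/10})\big).
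\]
We extend this approximate product to all tangent $v$ by scaling. The unknown common factor $Z^{-1}$ affects neither the span nor the maximizer below, so we omit it.

\paragraph{The sampler.} We use randomized subspace iteration \cite{HMT}. Draw $m$ standard Gaussian tangent vectors $\gamma_1,\dots,\gamma_m$, and apply the approximate product $r=\lceil\log_2N\rceil$ times to each. The results $z_j$ satisfy
\[
|z_j-H^r\gamma_j|\le C\ell^2N^{-9/10}\lambda_1^r|\gamma_j| .
\]
There is a unique $\alpha\in\R^m$ for which the projection of $\sum_j\alpha_j\gamma_j$ onto the top $m$ eigenvectors is $v_1$. It is a column of the inverse of a square Gaussian matrix, so $1/|\alpha|\sim|\mathcal N(0,1)|$. We may thus assume that $|\alpha|\le\Lambda$ and that all $|\gamma_j|^2\le2N$. Then
\[
\Big|\lambda_1^{-r}\sum_j\alpha_jz_j-v_1\Big|\le C\big(2^{-r}+\ell^2N^{-9/10}\big)\Lambda\sqrt{mN}\le N^{-1/3}.
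\]
Apply the approximate product to an orthonormal basis of the span of the $z_j$. This gives the quadratic form of $H$ on that span, up to $O(\sqrt mN^{-9/10})$. Let $e$ be a unit maximizer of the approximate form. It satisfies the hypothesis of \eqref{eq:ritz}, so it is within $O(N^{-3/32})$ of $\pm u_I$.

Choose the sign so that $\ip e{\hat D(x_0)}>0$. This selects $+u_I$, because $\ip{NF}{u_I}\ge c/\ell$, $|NF|\le C\Lambda$, and $x_0$ is regular. Finally, output $\hat D(J_g(x_0\cos h_1+e\sin h_1))$ with a fresh $g$. Since $x_0\in U_I$, Lemma~\ref{lem:reg}(b) and Theorem~\ref{thm:voronoi} give the claim. The number of evaluations is $O(mr)=O(\ell^2)$. \qed

\subsection{Formal Proof of Theorem~\ref{thm:lower}}\label{app:lower}

In this proof, constants may also depend on $A$. We use the following consequence of the concentration theorem of \cite{FMW}. If $\xi$ has a log-concave density $\phi$ on $\R^d$ with differential entropy $\mathsf h$, then
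\[
\P(|\log\phi(\xi)+\mathsf h|>s)\le2e^{-s^2/(4d)}\qquad(0\le s\le d).
\]
Let $\mathsf h_t$ be the entropy of $\xi_t$, and let $\beta=N^{-6A-3}$. Choose $S=C\sqrt{N\ell}$ so that this probability is at most $\beta$ when $s=S$ and $d=N+1$.

Let $\omega_t=\omega*\phi_t$. Let $\bar D_t$ be the denoiser for data distributed as $\omega$, set to zero where $\omega_t=0$. Define the \emph{level} of a query by $\lambda(t,y)=-\mathsf h_t-\log\omega_t(y)$. For a cloud of size $M$, put
\[
\tilde D_t(y)=\begin{cases}D_t(y)&\text{if }\lambda(t,y)\ge\log M-2S\text{ and }\max_i\phi_t(y-X_i)\ge e^{-\mathsf h_t-S},\\ \bar D_t(y)&\text{otherwise.}\end{cases}
\]

\paragraph{Accuracy.} Fix $t$, and average over both the cloud and $Y=X+\xi_t$. Unconditionally, $X\sim\omega$. Each of $X-D_t(Y)$ and $X-\bar D_t(Y)$ is bounded by $2$, and each equals a conditional mean of $\xi_t$ minus $\xi_t$. So each has $L^4$ norm at most $2s_t$, and $\Delta=|D_t(Y)-\bar D_t(Y)|$ has $L^4$ norm at most $4s_t$.

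The second condition in the definition of $\tilde D_t$ fails at $Y$ with probability at most $\beta$. This contributes at most $4s_t\sqrt\beta$ to $\E|\tilde D_t(Y)-D_t(Y)|$.

Next, fix $y$ with $\lambda(t,y)<\log M-2S$, and let $\rho_i=\phi_t(y-X_i)/\omega_t(y)$. Then
\[
(p*\phi_t)(y)\,|D_t(y)-\bar D_t(y)|=\omega_t(y)\,\Big|\frac1M\sum_i\rho_i\big(X_i-\bar D_t(y)\big)\Big| .
\]
The summands are independent and centered. On the event $E_i=\{\phi_t(y-X_i)\le e^{-\mathsf h_t+S}\}$ we have $\rho_i\le Me^{-S}$. Split each summand according to $E_i$, and center the two parts. The expected norm of the average is then at most
\[
\Big(e^{-S}\,\E\big[\rho_1|X_1-\bar D_t(y)|^2\big]\Big)^{1/2}+2\,\E\big[\rho_1|X_1-\bar D_t(y)|\1_{E_1^c}\big].
\]
By Cauchy--Schwarz, the integral of this bound against $\omega_t(y)\,dy$ is at most $2s_te^{-S/2}+4s_t\sqrt\beta$.

Altogether, $\E|\tilde D_t(Y)-D_t(Y)|\le10s_t\sqrt\beta$. Interpolating with the $L^4$ bound gives
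\[
\E|\tilde D_t(Y)-D_t(Y)|^2\le Cs_t^2\beta^{1/3}=Cs_t^2N^{-2A-1}.
\]
So, for each fixed $t$, $\tilde D_t$ violates the accuracy requirement with probability at most $C/N$ over the cloud. Let $\hat D_t=\tilde D_t$ when it meets the requirement, and $\hat D_t=D_t$ otherwise. This family is always $A$-accurate.

\paragraph{Most queries reveal nothing.} Consider a fixed query with $|\lambda(t,y)-\log M|>2S$. If the level is below $\log M-2S$, then $\tilde D_t(y)=\bar D_t(y)$. If it is above $\log M+2S$, Markov's inequality shows that the second condition holds with probability at most $M\omega_t(y)e^{\mathsf h_t+S}\le e^{-S}$. In both cases, $\P(\hat D_t(y)\ne\bar D_t(y))\le C/N$.

Choose $m\ge c_1N/S$ admissible sizes $M$ whose logarithms are more than $4S$ apart. Run the sampler with the answers $\bar D_t$, and suppose that it makes at most $Q$ queries. This run is independent of the cloud. Each of its queries has level within $2S$ of at most one of the values $\log M$. Hence there is an $M$ for which such a query occurs with probability at most $Q/m$.

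For this $M$, the runs with $\hat D_t$ and with $\bar D_t$ coincide except with probability $Q/m+CQ/N$. This is at most $1/20$ when $Q\le c\sqrt{N/\ell}$ and $c$ is small enough.

Finally, a ball of radius $r_0=e^{-\kappa_+}/2$ meets the sphere inside a cap of angle $\arcsin r_0$. By \eqref{eq:cap}, an output that is independent of the cloud lies within $r_0$ of a data point with probability at most $MV(\arcsin r_0)\le2^{-N+o(N)}$. \qed

\section{Limitations and Future Directions}

The theorems concern the Poisson field on the sphere. We do not claim them for the flat field of \cite{PFGM}. They are asymptotic, and the failure probability in Theorem~\ref{thm:three} decays too slowly to predict behavior in practical dimensions. We have not optimized any exponent.

Without an encoder, the upper bounds cover only random clouds. The encoder of Corollary~\ref{cor:all} removes this restriction but destroys the geometry of the data, so the resulting denoiser may be hard to represent or learn. As in \cite{XP,CW,CCCLWZ}, an accurate denoiser is assumed to be given. It remains open which structured distributions admit both an efficiently computable Poisson field and a sampler with a constant number of evaluations.

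\end{document}
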